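# When Random Packet Losses Make the Jamming Margin Exponentially Small: Single-Input Plants with Non-Oscillatory Unstable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant is controlled over a jammed channel that also loses each packet independently with probability $p\in(0,1)$. The actuator holds a delivered value and applies zero after a failure. We bound the jamming rate that any controller can tolerate while driving the state to zero almost surely. The plant is controllable, has one input, and has $n$ real eigenvalues in $[e^h,e^{1/h}]$, where $0<h\le1$. Random losses alone can always be overcome for such a plant, and jamming alone is tolerated at every rate below $1/n$. We prove that the two together are far more damaging. A jammer who knows the controller, the initial state and the past losses defeats every event-triggered controller with a jamming rate of at most $(n/(hq))^{C/h}q^{n/4}$, where $q=1-p$ and $C$ is an absolute constant. For time-triggered controllers the exponent improves to $n/2$. For fixed $p$, the tolerable rate is therefore $e^{-\Theta(n)}$ once $h$ exceeds a multiple of $(\ln n)/n$, and this condition is sharp up to the logarithm. In contrast, with acknowledgments, a jammer independent of the random losses can be tolerated at any rate below one.

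## I. Introduction

A control loop closed over a network can lose packets by accident or by attack. For accidental losses there are fundamental limits. A single-input plant with unstable eigenvalues $\lambda_i$ is mean-square stabilizable exactly when the loss probability is below $\prod_i|\lambda_i|^{-2}$ [1], [2]. For attacks, De Persis and Tesi [3] introduced a model that restricts the attacker's budget and leaves the timing free.

Cetinkaya, Ishii, and Hayakawa [4] brought both kinds of loss into one event-triggered loop and gave sufficient conditions for almost sure stability. Their analysis passes through the total failure ratio. With loss probability $p$ and jamming rate $\rho$, they bound this ratio by $p+(1-p)\rho$ when the attacker is independent of the random losses, and by $p+\rho$ when the attacker may use them. The journal version [5] adds instability conditions for a given feedback gain, and [6] sharpens the stability test by lifting. These results concern particular controllers. They leave open how much jamming the best controller can withstand on an unreliable channel, and how much the attacker gains by watching the random losses.

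Related questions have been studied in other models. Jungers, Heemels, and Kundu [7] decide controllability under constrained loss patterns, and point out that choosing the input in real time is a different problem. In continuous time, intermittent actuation can defeat every linear feedback when it is adversarial [8], yet permit arbitrary almost sure decay rates when it is random [9]. Static controller–jammer games are solved in [10]. We know of no published bound for the combined model that covers all controllers.

In this paper we prove such a bound for controllable single-input plants with $n$ real eigenvalues in $[e^h,e^{1/h}]$. For fixed $p\in(0,1)$ and $h$, the critical jamming rate is as follows.

| Channel | Critical jamming rate |
|---|---|
| Jamming only | at least $1/n$ |
| Random losses and an independent jammer | $1$ |
| Random losses and a jammer who knows the past losses | $e^{-\Theta(n)}$ |

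The last row is the main result. It applies to every plant in the class, with no genericity assumption. It covers nonlinear and time-varying controllers with memory, acknowledgments and arbitrary triggering rules, and it rules out convergence at any speed. It also persists for weak instability, down to $h$ of order $(\ln n)/n$. Thus the total failure ratio does not govern stabilizability, and the value of the attacker's information is far larger than the difference $p\rho$ between the two bounds of [4].

The main difficulty is that a controller need not bring the state exactly to zero. It can accumulate small improvements, and for a weakly unstable plant it can approximately replace a lost input by inputs sent shortly afterwards. We measure a state by the number of large packets still needed to bring it to zero, with small inputs allowed for free. One success lowers this number by at most one. We show that a lost packet resets it to order $n$, except at a bounded number of amplitude scales. A potential function that averages over all scales absorbs the exceptions. Two classical ideas enter the proof: uniqueness of sparse representations [11], and the comparison of exponential sums with common zeros in the manner of Pinkus and Smith (see [12, Ch. 3]).

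Section II describes the model and gives two elementary achievability results. Section III proves the main theorem and treats strong and weak instability. Section IV gives a numerical example, and Section V concludes. The estimates on exponential sums are in the Appendix.

We write $\mathbb N$ and $\mathbb N_0$ for the positive and nonnegative integers, $a_+=\max\{a,0\}$, and $|Z|$ for the size of a finite set $Z$. The indicator of a set $I$ is $\mathbb 1_I$, and $\|\cdot\|$ is the Euclidean norm.

## II. Networked Control under Random Losses and Jamming

### A. The Plant and the Controllers

The plant is

$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in\mathbb R. \tag{1}$$

The following assumption is in force unless stated otherwise.

**Assumption 2.1.** The pair $(A,B)$ is controllable and $n\ge2$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are real and lie in $[e^h,e^{1/h}]$, where $h\in(0,1]$.

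Repeated eigenvalues are allowed, and $\lambda_{\min}$ denotes the smallest eigenvalue. If all eigenvalues are real and greater than one, a suitable $h$ always exists.

Transmissions are attempted at times $0=\tau_0<\tau_1<\cdots$. At attempt $i$ the controller sends $v_i\in\mathbb R$. We set $l(i)=1$ if the attempt fails and $l(i)=0$ otherwise. As in [4], the actuator applies

$$u(t)=(1-l(i))\,v_i,\qquad \tau_i\le t<\tau_{i+1}. \tag{2}$$

An *event-triggered controller* is any rule that determines $v_i$ from $x_0,l(0),\dots,l(i-1)$, and determines the finite time $\tau_{i+1}$ from $x_0,l(0),\dots,l(i)$. These data determine the state trajectory, so every deterministic state-based control and triggering law is included. In particular the law of [4] is included. The controller is *time-triggered* if $\tau_i=i$ for all $i$.

### B. Characterization of the Network and the Attacker

Let $l(i)=\max\{l_{\rm R}(i),l_{\rm J}(i)\}$, where $l_{\rm R}$ and $l_{\rm J}$ are binary processes describing random losses and jamming.

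*1) Random losses.* The variables $l_{\rm R}(i)$ are independent, with $\mathbb P[l_{\rm R}(i)=1]=p\in(0,1)$. We put $q=1-p$ and let $\mathcal F_i$ be generated by $l_{\rm R}(0),\dots,l_{\rm R}(i-1)$.

*2) Jamming.* Let $J(k)=\sum_{i<k}l_{\rm J}(i)$. Following [3], [4], an attack has *rate* $\rho$ if, for some constant $\kappa\ge0$, almost surely

$$J(k)\le\kappa+\rho k,\qquad k\in\mathbb N. \tag{3}$$

An attack may be tailored to the controller and to $x_0$. It is *independent* if the processes $l_{\rm J}$ and $l_{\rm R}$ are independent. It is *informed* if each $l_{\rm J}(i)$ is $\mathcal F_i$-measurable. An informed attacker knows neither the current random loss nor future ones.

**Definition 2.2.** A controller *tolerates* the rate $\rho\in[0,1]$ against a class of attacks if $x(t)\to0$ almost surely for every $x_0$ and every attack of rate $\rho$ in the class. We write $\rho_{\rm T}$ and $\rho_{\rm E}$ for the suprema of the rates tolerated against informed attacks by time-triggered and event-triggered controllers, respectively.

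Clearly $\rho_{\rm T}\le\rho_{\rm E}$. Since only convergence is required, upper bounds on these rates also apply to almost sure asymptotic stability in the sense of [4].

We first treat independent attacks. Randomization is a known defense against jamming [13]. Here a deterministic controller draws its randomness from the channel.

**Proposition 2.3.** For every $\rho<1$, some time-triggered controller tolerates the rate $\rho$ against independent attacks.

*Proof.* Any $n$ of the vectors $A^{-r}B$, $r\in\mathbb N_0$, are linearly independent. Indeed, by controllability a dependence would give a nonzero polynomial with at most $n$ terms and the $n$ positive roots $1/\lambda_i$. This contradicts Descartes' rule of signs.

Choose an integer $W$ with $(1-\rho)W>n$, and list the $n$-element subsets of $\{0,\dots,W-1\}$ as $I_0,\dots,I_{U-1}$. Divide time into blocks of length $W$. At the start of a block, let $a$ be the number of failures so far, modulo $U$. During the block, the controller sends the unique input sequence supported on the positions $I_a$ that would bring the state to zero. Once a block ends at zero, the state stays there.

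Condition on the jamming sequence. By (3), infinitely many blocks contain at least $n$ unjammed steps. Select infinitely many of them, with at least $U$ unjammed steps between consecutive selected blocks. The random losses at $U$ such steps can produce any value of $a$.

Hence, given the history up to the end of one selected block, the next one uses a wholly unjammed set $I_a$ with probability at least $\min\{p,q\}^U$. Its $n$ inputs then arrive with probability $q^n$. Almost surely both events occur in some selected block. ∎

For informed attacks, deadbeat control gives a benchmark through a standard calculation with success runs. Define

$$\beta(k)=\Big(\sum_{i=0}^{k-1}q^{-i}\Big)^{-1}=\frac{pq^{k-1}}{1-q^k}.$$

**Proposition 2.4.** We have $\rho_{\rm T}\ge\beta(n)\ge pq^{n-1}$.

*Proof.* Use $v_t=Kx(t)$ with $(A+BK)^n=0$. Let $a_t$ be the number of consecutive successes immediately before time $t$, and let $t_*$ be the first time at which $a_t=n$. The state is zero from $t_*$ on.

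Put $f(a)=\beta(n)\sum_{i=1}^aq^{-i}$. For $a\le n-1$ we have $qf(a+1)=f(a)+\beta(n)\le1$. The equality handles unjammed steps and the inequality handles jammed steps. Together they show that $f(a_t)+J(t)-\beta(n)t$, stopped at $t_*$, is a submartingale. Since $f(a_t)\le1/q$ up to time $t_*$, (3) gives

$$(\beta(n)-\rho)\,\mathbb E[\min\{t,t_*\}]\le\kappa+1/q.$$

Thus $t_*<\infty$ almost surely when $\rho<\beta(n)$. ∎

The same proof applies when $p=0$, with $\beta(n)=1/n$. So neither random losses alone nor jamming alone at a rate below $1/n$ prevents stabilization.

## III. Limits on the Tolerable Jamming Rate

The benchmark $\beta(n)$ is exponentially small in $n$. Our main result shows that, for fixed $p$ and $h$, no controller avoids such a decay.

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Suppose that Assumption 2.1 holds and $p\in(0,1)$. Let $m=1$ for time-triggered controllers and $m=2$ for event-triggered controllers, and put

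$$\bar\rho_m=\Big(\frac{n}{hq}\Big)^{C/h}q^{\,n/(2m)}.$$

For every controller in the class and every $x_0\ne0$, there is an informed attack such that, almost surely,

$$\limsup_{k\to\infty}\frac{J(k)}k\le\bar\rho_m
\qquad\text{and}\qquad
\inf_{i\in\mathbb N_0}e^{-h\tau_i/8}\|x(\tau_i)\|>0. \tag{4}$$

Consequently, $\rho_{\rm T}\le\bar\rho_1$ and $\rho_{\rm E}\le\bar\rho_2$.

We construct a potential function, examine how it changes during one attempt, and then prove the theorem.

### A. Plans and the Potential Function

Set $\gamma=e^{h/8}$ and $L=\lceil4n/h\rceil$. Sequences $g=(g_r)_{r\in\mathbb N_0}$ are real and finitely supported, with the convention $g_{-1}=0$. We call $g$ a *plan* for $x$ if

$$x+\sum_{r\ge0}A^{-r-1}Bg_r=0,$$

that is, if the input $g$ brings $x$ to zero. The set $\mathcal G(x)$ of all plans for $x$ is nonempty by controllability. A plan for $0$ is called *null*. A *family* is a nonempty set of plans for a common state, so the difference of two of its members is null.

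At *scale* $j\in\mathbb N_0$, the *packets* of $g$ are the elements of

$$T_j(g)=\begin{cases}\{r:|g_r|>\gamma^{j+2r}\},&m=1,\\[2pt]
\{r:|g_r|>\gamma^{j+2r},\ g_r\ne g_{r-1}\},&m=2.\end{cases}$$

Thus a held value counts only once when $m=2$. The sets $T_j(g)$ shrink as $j$ increases.

Let $Dg=g$ if $m=1$, and $(Dg)_r=g_r-g_{r-1}$ if $m=2$. The operator $D$ maps null sequences to null sequences. We use two properties.

**(P1)** If $g$ has no packet in $[0,r]$ at scale $j$, then $|g_r|\le\gamma^{j+2r}$.

**(P2)** There is a set $Z_j(g)$ such that $|(Dg)_r|\le2\gamma^{j+2r}$ for $r\notin Z_j(g)$, and $|Z_j(g)\cap[0,r]|\le m\,|T_j(g)\cap[0,r]|$ for all $r$.

For $m=1$, both are immediate with $Z_j(g)=T_j(g)$. For $m=2$, a maximal constant run that does not begin with a packet stays below the increasing threshold $\gamma^{j+2r}$. This gives (P1). It also gives (P2) if $Z_j(g)$ consists of each packet and the first index after its run.

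Next define

$$\delta=\frac1{nL},\qquad w(r)=1+\delta(L-r)_+,\qquad z=q^{1/w(0)}=q^{n/(n+1)}.$$

Let $S$, $M$ and $Y$, in this order, be the least positive integers such that

$$\gamma^S\ge4(4/h)^n,\qquad z^M\le\frac q{4S}, \tag{5}$$

$$Y(1-z^\delta)\ge2S,\qquad \gamma^Y\ge5(L+1)e^{4n(L+1)/h}. \tag{6}$$

Finally, put

$$\omega=2^{-1/(2Y)},\qquad R=\Big\lfloor\frac{n-2-650(4M+1)/h}{2m}\Big\rfloor. \tag{7}$$

The numbers $L$, $1/\delta$ and $S$ are bounded by fixed powers of $n/h$. Since $z^2\le q$, we have $1-z^\delta\ge\delta(1-z)\ge\delta p/2$. Minimality of $M$ gives $q^{-M}\le16S^2/q^3$. Hence there is an absolute constant $C_1$ such that

$$pY\le\Big(\frac nh\Big)^{C_1},\qquad q^{-M}\le\Big(\frac n{hq}\Big)^{C_1},\qquad R\ge\frac n{2m}-\frac{C_1M}h. \tag{8}$$

If $R<M$, then $n/(2m)\le(C_1+1)M/h$, so $\bar\rho_m\ge1$ for a large enough absolute constant $C$. In that case jamming every attempt proves the theorem. We therefore assume $R\ge M$ for the rest of the proof.

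For a family $\mathcal G$, define

$$N_j(\mathcal G)=\min_{g\in\mathcal G}\sum_{r\in T_j(g)}w(r),\qquad
\psi_j(\mathcal G)=\big(z^{N_j(\mathcal G)}-z^R\big)_+,\qquad
\Psi(\mathcal G)=\sum_{j\ge0}\omega^j\psi_j(\mathcal G).$$

The minimum is attained because the possible sums form a discrete set. Since $w\ge1$, a minimizer has at most $N_j(\mathcal G)$ packets. The values $\psi_j(\mathcal G)$ are nondecreasing in $j$, and

$$0\le\Psi(\mathcal G)\le\sum_{j\ge0}\omega^j\le4Y.$$

We say that $\mathcal G$ is *crowded at scale $j$* if $N_j(\mathcal G)<R$ and some minimizer has more than $M$ packets in $[1,L]$.

### B. Evolution of the Potential

Consider an attempt at state $x$ with value $v$. Let $s_0$ and $s_1$ be the waiting times until the next attempt after success and failure, respectively. Both equal $1$ if $m=1$. Let $x^{(0)}$ and $x^{(1)}$ be the resulting states at the next attempt. Write $\mathcal G=\mathcal G(x)$ and

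$$\begin{aligned}
\mathcal G_0&=\{g:\ g=0\text{ on }[0,s_0),\ \ g+v\mathbb 1_{[0,s_0)}\in\mathcal G\},\\
\mathcal G_1&=\{g:\ g=0\text{ on }[0,s_1),\ \ g\in\mathcal G\}.
\end{aligned}$$

For sequences with $g_0=0$, define $(\sigma g)_r=g_{r+1}/\gamma$. By (1) and (2),

$$\sigma^{s_o}\mathcal G_o=\mathcal G\big(\gamma^{-s_o}x^{(o)}\big),\qquad o\in\{0,1\}. \tag{9}$$

In particular, $\mathcal G_0$ and $\mathcal G_1$ are nonempty and are families. We have $\mathcal G_1\subset\mathcal G$. Also, adding $v\mathbb 1_{[0,s_0)}$ to a member of $\mathcal G_0$ can create a packet only at $0$. Therefore

$$N_j(\mathcal G)\le N_j(\mathcal G_1),\qquad
N_j(\mathcal G)\le N_j(\mathcal G_0)+w(0)\,\mathbb 1_{\{|v|>\gamma^j\}}. \tag{10}$$

The first lemma describes when both outcomes can leave the controller with a short plan.

**Lemma 3.2.** Suppose that $|v|>\gamma^j$, $N_j(\mathcal G_0)<R$ and $N_j(\mathcal G_1)<R$. Then $|v|\le\gamma^{j+S}$, and at least one of $\mathcal G_0,\mathcal G_1$ is crowded at scale $j$.

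*Proof.* Let $g^0$ and $g^1$ be minimizers for the two families. The sequence

$$d=D\big(v\mathbb 1_{[0,s_0)}+g^0-g^1\big)$$

is null, and $d_0=v$. By (P2), $|d_r|\le4\gamma^{j+2r}$ outside the set

$$Z=\{0,s_0\}\cup Z_j(g^0)\cup Z_j(g^1).$$

By (7), $|Z|\le2mR+2\le n-650(4M+1)/h$. Lemma A.1(a) and (5) now give $|v|\le\gamma^{j+S}$.

If neither family is crowded, then $|Z\cap[1,L]|\le4M+1$. Lemma A.1(b) then gives $|v|\le\gamma^j$, a contradiction. ∎

The second lemma shows that a crowded family loses a substantial amount of potential when time advances.

**Lemma 3.3.** Let $\mathcal H$ be a family whose members all satisfy $g_0=0$. Then $N_i(\sigma\mathcal H)\ge N_i(\mathcal H)$ for all $i$, and so $\Psi(\sigma\mathcal H)\le\Psi(\mathcal H)$. If $\mathcal H$ is crowded at scale $j$, then

$$\Psi(\mathcal H)-\Psi(\sigma\mathcal H)\ge S\,\omega^j\psi_j(\mathcal H). \tag{11}$$

*Proof.* Write $N_i,\psi_i$ for the quantities of $\mathcal H$, and $N_i',\psi_i'$ for those of $\sigma\mathcal H$. Since $T_{i+1}(\sigma g)=T_i(g)-1$,

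$$N'_{i+1}=\min_{g\in\mathcal H}\Big(\sum_{r\in T_i(g)}w(r)+\delta\,|T_i(g)\cap[1,L]|\Big)\ge N_i. \tag{12}$$

Thus $N_i'\ge N'_{i+1}\ge N_i$ and $\psi_i'\le\psi'_{i+1}\le\psi_i$. This proves the first assertion. It also shows that every term of

$$\Psi(\mathcal H)-\Psi(\sigma\mathcal H)=\sum_{i\ge0}\omega^i(\psi_i-\psi_i')$$

is nonnegative.

Now let $\mathcal H$ be crowded at scale $j$, and let $g$ be a minimizer with more than $M$ packets in $[1,L]$. Note that $\omega^i\ge\omega^j/2$ for $i\le j+2Y$. There are two cases.

*Case 1: $N'_{i+1}\ge N_i+\delta$ for every $i$ with $j\le i<j+Y$.* For these $i$ we have $\psi_i'\le\psi'_{i+1}\le z^\delta\psi_i$, and hence $\psi_i-\psi_i'\ge(1-z^\delta)\psi_j$. Summing these $Y$ terms and using (6) gives (11).

*Case 2: $N'_{i+1}<N_i+\delta$ for some $i$ with $j\le i<j+Y$.* Let $g'$ attain the minimum in (12). Its weighted sum is at least $N_i$, so it has no packet in $[0,L]$ at scale $i$. Since $N_i\le N_j<R$, both $g$ and $g'$ have at most $R$ packets at that scale.

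Apply Lemma A.1(a) to the null sequence $D(g-g')$, with $Z=Z_i(g)\cup Z_i(g')$ and $\varepsilon=4\gamma^i$. Summing the increments if $m=2$, we obtain

$$|g_r-g_r'|\le4(L+1)e^{4n(L+1)/h}\gamma^i,\qquad 0\le r\le L.$$

By (P1), $|g'_r|\le\gamma^{i+2r}$ for these $r$. Hence (6) gives $|g_r|\le\gamma^{i+Y+2r}$ for $0\le r\le L$.

It follows that $g$ has no packet in $[0,L]$ at scale $j+2Y$. Therefore $N_{j+2Y}\le N_j-M$, and so $\psi_{j+2Y}\ge z^{-M}\psi_j$. Using $\psi'_a\le\psi_{a-1}$, we get

$$\Psi(\mathcal H)-\Psi(\sigma\mathcal H)\ge\frac{\omega^j}2\sum_{a=j+1}^{j+2Y}(\psi_a-\psi_{a-1})\ge\frac{\omega^j}2\,(z^{-M}-1)\,\psi_j.$$

By (5), $z^{-M}-1\ge2S$, which proves (11). ∎

Together, the two lemmas bound the expected gain in potential for any input.

**Lemma 3.4.** For every $x$, $v$ and admissible $s_0,s_1$,

$$q\,\Psi(\sigma^{s_0}\mathcal G_0)+p\,\Psi(\sigma^{s_1}\mathcal G_1)\le\Psi(\mathcal G)+4pYz^R. \tag{13}$$

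*Proof.* From (10) and $z^{w(0)}=q$,

$$\psi_j(\mathcal G_1)\le\psi_j(\mathcal G),\qquad
q\,\psi_j(\mathcal G_0)\le\big(z^{N_j(\mathcal G)}-qz^R\big)_+\le\psi_j(\mathcal G)+pz^R. \tag{14}$$

If $|v|\le\gamma^j$, we also have $\psi_j(\mathcal G_0)\le\psi_j(\mathcal G)$.

Call a scale *exceptional* if it satisfies the hypotheses of Lemma 3.2. At any other scale, either $|v|\le\gamma^j$ or one of $\psi_j(\mathcal G_0),\psi_j(\mathcal G_1)$ vanishes. In each case,

$$q\,\psi_j(\mathcal G_0)+p\,\psi_j(\mathcal G_1)\le\psi_j(\mathcal G)+pz^R. \tag{15}$$

Exceptional scales satisfy $\gamma^j<|v|\le\gamma^{j+S}$, so there are at most $S$ of them. Put $\pi_0=q$, $\pi_1=p$ and $\Delta_o=\Psi(\mathcal G_o)-\Psi(\sigma\mathcal G_o)\ge0$. At an exceptional scale $j$, choose $o$ such that $\mathcal G_o$ is crowded. Applying (14) to the other outcome shows that (15) holds after adding $\pi_o\psi_j(\mathcal G_o)$ to its right side. By (11),

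$$\omega^j\pi_o\psi_j(\mathcal G_o)\le\frac{\pi_o\Delta_o}S\le\frac{q\Delta_0+p\Delta_1}S.$$

Summing over all scales with the weights $\omega^j$ yields

$$q\Psi(\mathcal G_0)+p\Psi(\mathcal G_1)\le\Psi(\mathcal G)+4pYz^R+q\Delta_0+p\Delta_1.$$

This is (13) with a single application of $\sigma$ to each family. By Lemma 3.3, the remaining applications cannot increase the potential. ∎

### C. Proof of Theorem 3.1

We define an attack that makes the state grow, bound its long-run rate, and then enforce the budget (3).

*Step 1: the attack.* Call $x$ *large* if $N_0(\mathcal G(x))>0$. By controllability, every state near the origin has a plan with all entries bounded by $1$. Large states are therefore bounded away from zero. Conversely, by (P1), a state that is not large has norm at most

$$\sum_{r\ge0}\gamma^{2r}\|A^{-r-1}B\|<\infty.$$

We can thus choose $\eta>0$ such that $x_0/\eta$ is large. Define the normalized state

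$$\hat x_i=\frac{x(\tau_i)}{\eta\gamma^{\tau_i}},$$

and normalize $v_i$ in the same way. By (9), if attempt $i$ has outcome $o$, then $\mathcal G(\hat x_{i+1})=\sigma^{s_o}\mathcal G_o$, where the families are formed at $\hat x_i$.

Call a large state *exposed* if some admissible pair $(v,s_0)$ gives $N_0(\mathcal G_0)=0$. The attacker jams attempt $i$ exactly when $\hat x_i$ is exposed. This is an informed attack, since $\hat x_i$ is determined by $x_0$ and the previous outcomes.

By (10) and Lemma 3.3, a failure takes a large state to a large state. By Lemma 3.3, so does a success at a large state that is not exposed. Hence every $\hat x_i$ is large, which proves the second statement in (4).

*Step 2: the long-run rate.* Suppose that $\hat x_i$ is exposed. Let $(v,s_0)$ be a pair that shows this, and let $s_1$ be the controller's actual waiting time after a failure. By (10), we have $|v|>1$ and $N_0(\mathcal G)\le w(0)$. Thus $\psi_0(\mathcal G)\ge q-z^R$.

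The family $\mathcal G_0$ is not crowded at scale $0$, because its minimizers have no packets. By Lemma 3.2, either $N_0(\mathcal G_1)\ge R$ or $\mathcal G_1$ is crowded at scale $0$. In both cases $N_0(\mathcal G_1)\ge M$, so

$$\psi_0(\mathcal G)-\psi_0(\mathcal G_1)\ge q-z^M\ge q/2.$$

By (14) and Lemma 3.3, a jam therefore lowers $\Psi_i:=\Psi(\mathcal G(\hat x_i))$ by at least $q/2$. At an unjammed attempt, Lemma 3.4 applies. Altogether,

$$\mathbb E[\Psi_{i+1}\mid\mathcal F_i]+\frac q2\,l_{\rm J}(i)\le\Psi_i+4pYz^R. \tag{16}$$

The variables $\Psi_i$ are uniformly bounded. Summing (16) and using the strong law for bounded martingale differences gives, almost surely,

$$\limsup_{k\to\infty}\frac{J(k)}k\le\frac{8pYz^R}q\le8pYq^{R-2}.$$

The last step uses $Rn/(n+1)\ge R-1$. By (8), the right side is at most $\bar\rho_m$ for a large enough absolute constant $C$. This proves (4).

*Step 3: the budget.* Let $\rho>\bar\rho_m$ and $\epsilon\in(0,1)$. By (4), $\sup_k(J(k)-\rho k)$ is almost surely finite. Choose $\kappa$ such that it is at most $\kappa$ with probability at least $1-\epsilon$.

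Modify the attack by omitting any jam that would violate (3). The modified attack is informed and has rate $\rho$. With probability at least $1-\epsilon$ it coincides with the original attack, and then $\|x(\tau_i)\|\to\infty$. So no controller in the class tolerates $\rho$. ∎

**Remark 3.5.** The proof extends in three directions.

1. *Dependent losses.* It suffices that each random loss has conditional probability at least $p$ given the past. A failure never increases $\Psi$, so (13) remains true when failure receives more weight. This covers the Markov model of [4], with $p=1-p_0$ in the notation used there.
2. *Randomized controllers.* The attack rule depends only on $x_0$, the time and the current state. It therefore also defeats randomized controllers, provided the attacker observes the state.
3. *Additional modes.* A controllable single-input plant may have other eigenvalues besides $n$ real ones in $[e^h,e^{1/h}]$. The proof applies to the spectral projection onto those $n$ modes, for any $x_0$ with nonzero projection.

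**Remark 3.6.** Instability alone does not imply the conclusion. Let $A=\lambda\Pi$, where $\lambda>1$ and $\Pi$ is a cyclic permutation matrix. Let $B$ be the first unit vector, and use $v_t=-(Ax(t))_1$. One success in each residue class of times modulo $n$ brings the state to zero. Every rate below $1/n$ is then tolerated, for every $p<1$.

### D. Strong and Weak Instability

For strongly unstable plants a single scale suffices, and the bounds become explicit.

**Corollary 3.7.** If Assumption 2.1 holds and $\lambda_{\min}>6$, then

$$\beta(n)\le\rho_{\rm T}\le\beta\big(\lceil n/2\rceil\big),\qquad
\rho_{\rm E}\le\beta\big(\lfloor(n+2)/4\rfloor\big).$$

*Proof.* The lower bound is Proposition 2.4. For the upper bounds, repeat the construction with $w\equiv1$, $z=q$, and any $\gamma>1$ such that $6\gamma^2\le\lambda_{\min}$. Use $\psi_0$ as the potential. Take $R=\lceil n/2\rceil$ if $m=1$, and $R=\lfloor(n+2)/4\rfloor$ if $m=2$.

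For any finite $Z\subset\mathbb N$ and any $r\in\mathbb N$,

$$\prod_{s\in Z}\Big|1-\frac rs\Big|\le\prod_{1\le s<r/2}\frac{r-s}s=\binom{r-1}{\lceil r/2\rceil-1}\le2^{r-1}.$$

Suppose the hypotheses of Lemma 3.2 hold at scale $0$. The set $Z$ in its proof has at most $n-1$ positive elements, since $s_0$ may be omitted from $Z$ when $m=1$. Inequality (18) of the Appendix then gives

$$|v|\le4\sum_{r\ge1}6^{-r}2^{r-1}=1,$$

a contradiction. So scale $0$ is never exceptional.

By (15), an unjammed attempt raises $\psi_0$ by at most $pq^R$ in expectation. A jam lowers it from $q-q^R$ to $0$. Hence (16) is replaced by

$$\mathbb E[\Psi_{i+1}\mid\mathcal F_i]+(q-q^R+pq^R)\,l_{\rm J}(i)\le\Psi_i+pq^R.$$

The long-run jamming rate is at most $pq^R/(q-q^{R+1})=\beta(R)$. Steps 1 and 3 are unchanged. ∎

At the other extreme, very weak instability prevents the exponential decay. We use the following known result [1], [2]. Let $(F,G)$ be a controllable single-input pair with all eigenvalues of $F$ outside the unit circle. If $p(\det F)^2<1$, then there are $P>0$ and $K$ such that

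$$q(F+GK)^{\rm T}P(F+GK)+pF^{\rm T}PF\le P. \tag{17}$$

**Corollary 3.8.** For each $p\in(0,1)$ there is a constant $C_p$ such that the following statements hold under Assumption 2.1.

1. If $\ln\det A\le\frac14\ln(1/p)$, then $\rho_{\rm E}\ge\rho_{\rm T}\ge1/(2n)$.
2. If $nh\ge C_p\ln n$, then $pq^{n-1}\le\rho_{\rm T}\le\rho_{\rm E}\le q^{n/5}$.

*Proof.* For the first statement, let $\rho<1/(2n)$ and choose $\alpha$ with $p^{-\rho}<\alpha^2<p^{-1/(2n)}$. Then $p(\det(\alpha A))^2<1$. Take $P$ and $K$ from (17) for the pair $(\alpha A,\alpha B)$, and send $v_t=Kx(t)$ at every step. The process

$$\alpha^{2t}p^{J(t)}\,x(t)^{\rm T}Px(t)$$

is a nonnegative supermartingale. At unjammed steps this follows from (17), and at jammed steps from its consequence $pF^{\rm T}PF\le P$. The process is therefore almost surely bounded. Since $\alpha^{2t}p^{J(t)}\ge p^\kappa(\alpha^2p^\rho)^t\to\infty$, the state tends to zero.

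For the second statement, take $C_p\ge2$, so that $1/h\le n$. Then

$$\frac Ch\ln\frac n{hq}\le\frac{Cn}{C_p\ln n}\Big(2\ln n+\ln\frac1q\Big)\le\frac n{20}\ln\frac1q$$

when $C_p$ is large enough. Now apply Theorem 3.1 and Proposition 2.4. ∎

For example, suppose that all eigenvalues lie in $[e^h,e^{2h}]$ with $h\le1/2$. This occurs when a continuous-time plant with poles in $[1,2]$ is sampled with period $h$. As $h$ increases from a small multiple of $1/n$ to a large multiple of $(\ln n)/n$, the tolerable rate falls from at least $1/(2n)$ to $e^{-\Theta(n)}$.

## IV. Numerical Example

The constant $C$ in Theorem 3.1 is large and has not been optimized, so we evaluate the explicit bounds of Corollary 3.7. Let

$$A=\operatorname{diag}(7,8,\dots,n+6),\qquad B=[1,\dots,1]^{\rm T}.$$

For $p=1/2$ we have $\beta(k)=1/(2^k-1)$, which gives the following values.

| $n$ | Lower bound on $\rho_{\rm T}$, $p=0$ | Upper bound on $\rho_{\rm T}$, $p=1/2$ | Upper bound on $\rho_{\rm E}$, $p=1/2$ |
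|---|---|---|---|
| 20 | $0.05$ | $9.8\times10^{-4}$ | $3.3\times10^{-2}$ |
| 40 | $0.025$ | $9.6\times10^{-7}$ | $9.8\times10^{-4}$ |
| 80 | $0.0125$ | $9.1\times10^{-13}$ | $9.6\times10^{-7}$ |

Take $n=40$ and $p=1/2$. An informed attacker who jams one attempt in a million defeats every time-triggered controller. On the same channel, Proposition 2.3 provides a time-triggered controller that tolerates an independent attacker who jams 99% of the attempts.

## V. Conclusion

We obtained a limit on almost sure stabilization under random losses and informed jamming that holds for all controllers using the actuator (2). It applies to controllable single-input plants with $n$ real eigenvalues in $[e^h,e^{1/h}]$. For fixed $p\in(0,1)$ and $nh\ge C_p\ln n$, the tolerable jamming rate is exponentially small in $n$, although an independent jammer can be tolerated at any rate below one.

Several questions remain open. For fixed $p$ and $h$, our bounds determine the exponent only within a factor of two for time-triggered control and four for event-triggered control. We do not know whether the logarithm in Corollary 3.8 is needed. The proof also does not treat general multi-input plants or actuators that store input sequences.

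## Appendix

Lemma A.1 bounds a null sequence that is small outside a sparse set. Recall that $\gamma=e^{h/8}$ and $L=\lceil4n/h\rceil$.

**Lemma A.1.** Let $d$ be null, let $Z\subset\mathbb N_0$ be finite, and suppose that $|d_r|\le\varepsilon\gamma^{2r}$ for all $r\notin Z$.

(a) If $|Z|\le n-1$, then $|d_0|\le(4/h)^n\varepsilon$, and $|d_r|\le e^{4n(r+1)/h}\varepsilon$ for all $r$.

(b) If $b\in\mathbb N$, $|Z|\le n-650b/h$ and $|Z\cap[1,L]|\le b$, then $|d_0|\le\varepsilon/4$.

By controllability, $d$ is null exactly when the polynomial $\sum_rd_r\zeta^r$ is divisible by

$$\chi(\zeta)=\prod_{i=1}^n(1-\lambda_i\zeta).$$

Let $E$ be the span of the functions $r\mapsto r^a\lambda^{-r}$, where $\lambda$ is an eigenvalue of $A$ and $a\in\mathbb N_0$ is less than its multiplicity. Then $\sum_rd_r\Phi(r)=0$ for every null $d$ and every $\Phi\in E$.

The next lemma lets us choose $\Phi$ by choosing a polynomial. It is a comparison result of Pinkus–Smith type [12], and we include its proof.

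**Lemma A.2.** Let $P(r)=\prod_{i=1}^k(1-r/s_i)$, where $k\le n-1$ and $s_i>0$, with repetitions allowed. There is $\Phi\in E$ such that $\Phi(0)=1$ and $|\Phi(r)|\le\lambda_{\min}^{-r}|P(r)|$ for all $r\ge0$.

*Proof.* For a multiset $\Lambda$ of nonnegative numbers, let $E(\Lambda)$ be the span of the functions $r^ae^{-\mu r}$, where $\mu\in\Lambda$ and $a$ is less than its multiplicity. By Rolle's theorem, a nonzero member of $E(\Lambda)$ has at most $|\Lambda|-1$ real zeros, counted with multiplicity.

If $|\Lambda|=k+1$, there is consequently a unique $f_\Lambda\in E(\Lambda)$ with $f_\Lambda(0)=1$ whose zeros are exactly $s_1,\dots,s_k$. If all elements of $\Lambda$ are zero, then $f_\Lambda=P$.

Let $\Lambda'$ be obtained from $\Lambda$ by replacing one positive element by $0$. The ratio $f_\Lambda/f_{\Lambda'}$ extends to a positive smooth function on $\mathbb R$. If $a$ is the multiplicity of $0$ in $\Lambda$, then $r^a$ has a nonzero coefficient in $f_{\Lambda'}$, since otherwise $f_{\Lambda'}$ would have too many zeros. Hence the ratio tends to $0$ as $r\to\infty$.

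The difference $f_\Lambda-f_{\Lambda'}$ is a nonzero member of the space obtained by adding one more $0$ to $\Lambda$. It thus has at most $k+1$ zeros, and these are $0,s_1,\dots,s_k$. The ratio cannot equal $1$ at a positive point, because that would give a further zero. So $|f_\Lambda|\le|f_{\Lambda'}|$ on $[0,\infty)$.

Repeating the replacement gives $|f_\Lambda|\le|P|$ on $[0,\infty)$. Now take $\Lambda=\{\ln(\lambda_i/\lambda_{\min}):1\le i\le k+1\}$ and $\Phi(r)=\lambda_{\min}^{-r}f_\Lambda(r)$. ∎

*Proof of Lemma A.1.* If $P$ is as in Lemma A.2 and vanishes on $Z\setminus\{0\}$, then the identity $\sum_rd_r\Phi(r)=0$ gives

$$|d_0|\le\varepsilon\sum_{r\ge1}\Big(\frac{\gamma^2}{\lambda_{\min}}\Big)^r|P(r)|. \tag{18}$$

This inequality is valid for any choice of $\gamma$. In the present case $\gamma^2/\lambda_{\min}\le e^{-3h/4}$. We also use that, for distinct positive integers $s_1,\dots,s_k$ and $r\ge0$,

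$$\prod_{i=1}^k\Big|1-\frac r{s_i}\Big|\le\prod_{i=1}^k\max\Big\{1,\frac ri\Big\}=\max_{0\le i\le k}\frac{r^i}{i!}. \tag{19}$$

*Part (a).* Take $P(r)=\prod_{s\in Z\setminus\{0\}}(1-r/s)$. Since $r^i/i!\le(4/h)^ie^{hr/4}$, inequalities (18) and (19) give

$$|d_0|\le\varepsilon(4/h)^{n-1}\sum_{r\ge1}e^{-hr/2}\le(4/h)^n\varepsilon.$$

Put $X=(4/h)^n(1+e^{1/h})^n$. We prove $|d_r|\le(3X)^{r+1}\varepsilon$ by induction on $r$, simultaneously for all admissible $d$, $Z$ and $\varepsilon$. The case $r=0$ has just been shown.

The coefficients $\chi_r$ of $\chi$ form a null sequence, with $\chi_0=1$ and $|\chi_r|\le(1+e^{1/h})^n$. Hence

$$d_r'=d_{r+1}-d_0\chi_{r+1}$$

defines a null sequence. Whenever $r+1\notin Z$, it satisfies $|d_r'|\le\varepsilon\gamma^{2r+2}+X\varepsilon\le2X\varepsilon\gamma^{2r}$. The induction hypothesis applied to $d'$ gives

$$|d_{r+1}|\le2X\varepsilon(3X)^{r+1}+X\varepsilon\le(3X)^{r+2}\varepsilon.$$

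Since $3X\le e^{4n/h}$, part (a) follows.

*Part (b).* Let $\nu=\lceil80/h\rceil$ and $Q(y)=\prod_{i=1}^\nu(1-y/i^2)$. We claim that

$$|Q(y)|\le\frac{e^{5y/\nu}}{\pi\sqrt y},\qquad y>0. \tag{20}$$

For $y\le\nu^2/2$, this follows from Euler's product for $\sin(\pi\sqrt y)/(\pi\sqrt y)$ and the bound $\prod_{i>\nu}(1-y/i^2)\ge e^{-2y/\nu}$. For $y>\nu^2/2$, it follows from $|Q(y)|\le\sinh(\pi\sqrt y)/(\pi\sqrt y)$ and $\pi\sqrt y\le5y/\nu$.

Let $Z'=(Z\setminus\{0\})\cup\{1,\dots,b\}$, and take

$$P(r)=Q(r/b)^{8b}\prod_{s\in Z'}(1-r/s).$$

All zeros of $P$ are positive, and its degree is at most

$$8b\nu+b+|Z|\le649b/h+|Z|\le n-1.$$

The polynomial vanishes at $1,\dots,b$. For $r>b$ we bound its factors in three groups.

- The factors with $s\in Z$ and $s>L$ contribute at most $e^{nr/L}\le e^{hr/4}$.
- There are at most $2b$ other elements of $Z'$. By (19), their factors contribute at most $e^b(r/b)^{2b}$.
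- By (20), $|Q(r/b)|^{8b}\le e^{hr/2}\pi^{-8b}(r/b)^{-4b}$.

Substituting these bounds into (18) yields

$$|d_0|\le\varepsilon\Big(\frac e{\pi^8}\Big)^b\sum_{r>b}\Big(\frac br\Big)^{2b}\le\varepsilon\,b\Big(\frac e{\pi^8}\Big)^b\le\frac\varepsilon4.$$

This proves part (b). ∎
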